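# A Polynomial Converse to the Circle Criterion for Any Number of Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the circle criterion is necessary for absolute stability up to a polynomial factor in the size of the sector. The setting is a stable, discrete-time, linear time-invariant plant of order $n$ in feedback with $m$ static, non-repeated nonlinearities in a sector $[-r,r]$. The nonlinearities need not be continuous. If the plant has no feedthrough, the true stability margin is at most $O(n^{26})$ times the margin certified by diagonal multipliers. The bound is independent of $m$ and of the damping and time scales of the plant. With feedthrough the factor is $O(mn^{24})$. Both bounds also hold for full-block multipliers. Explicit plants show that the complete set of full-block multipliers can miss the true margin by a factor of order $n^2$ without feedthrough, and of order $mn$ with it. Thus the worst-case conservatism is polynomial, and its dependence on $m$ is determined for each fixed $n\ge9$. The exact exponent of $n$ is left open.

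## I. Introduction

This paper studies a discrete-time plant in feedback with several scalar, sector-bounded nonlinearities. The standard stability test combines a quadratic Lyapunov function with a Quadratic Constraint (QC) on the nonlinearities. Diagonal multipliers give the classical circle criterion [2]. Full-block multipliers [3], [4] give every valid static QC, and Biertümpfel, Hu, Dullerud and Seiler [1] recently described them by finitely many copositivity conditions. The resulting test is the best one based on static QCs. This leaves the question of how far that test can be from the true stability margin.

Megretski [5] asked how conservative the circle criterion is, in the form of a problem on circulant matrices. Rump [6] showed that this problem admits no dimension-free constant. For static loops, Rump's cycle inequality [7] bounds the loss by $O(m)$. Without feedthrough, the matrix cube theorem [8] places diagonal multipliers within a factor $\pi/2$ of quadratic stability, but this compares two sufficient conditions. Quadratic Lyapunov functions also approximate the joint spectral radius within $\sqrt n$ [9], [10]. That estimate shrinks the nominal dynamics along with the perturbation, so it gives no bound on the sector for a lightly damped plant. Exact conditions use nonquadratic Lyapunov functions [11]. For slope-restricted nonlinearities, even the Zames–Falb test is now known to be inexact [12].

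The main contribution, in Section IV, is a converse to the circle criterion. Let $r_{\rm d}$, $r_{\rm fb}$ and $r_{\rm abs}$ be the diagonal, full-block and true margins for symmetric sectors. Theorem 2 gives an absolute constant $\kappa$ such that every stable plant of order $n$ satisfies

$$
r_{\rm d}\le r_{\rm fb}\le r_{\rm abs}\le
\begin{cases}\kappa\, n^{26}\,r_{\rm d}&\text{without feedthrough},\\ \kappa\, m\,n^{24}\,r_{\rm d}&\text{in general.}\end{cases}
$$

No choice of multipliers or Lyapunov functions can therefore enlarge the certified sector by more than these factors. To our knowledge, no bound depending only on the plant order has been published for an arbitrary number of nonlinearities. The proof rests on a dynamic version of Rump's cycle inequality (Theorem 1). Section V shows that the factors cannot be reduced below order $n^2$ and $mn$, even with full-block multipliers (Theorem 3).

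**Notation:** A matrix is Schur if its eigenvalues lie in the open unit disk. The $H_\infty$ norm is $\|\cdot\|_\infty$. The set of $m\times m$ diagonal matrices with entries in $[-r,r]$ is $\mathcal D_r$. Sums and multiples of sets are Minkowski sums and multiples. The imaginary unit is $\mathrm i$, and $\kappa,\kappa_0,\kappa_1,\dots$ are absolute constants, each at least $1$.

## II. Problem Formulation

Consider the loop

$$
x(k+1)=Ax(k)+Bw(k),\qquad v(k)=Cx(k)+Dw(k),\qquad w(k)=\Phi(v(k)), \tag{1}
$$

where $x(k)\in\mathbb R^n$, $v(k),w(k)\in\mathbb R^m$, and $A$ is Schur. Write $b_i$ for the columns of $B$ and $c_i$ for the rows of $C$. The plant has transfer function $G(z)=C(zI-A)^{-1}B+D$.

**Definition 1 (Sector Bound).** We write $\Phi\in\mathrm{sec}[-r,r]^m$ if $\Phi(v)=(\phi_1(v_1),\dots,\phi_m(v_m))$ and $|\phi_i(s)|\le r|s|$ for all $i$ and $s\in\mathbb R$.

As in [1], no continuity is imposed. Other sectors are brought to this form by a loop shift about their center.

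**Definition 2 (Absolute Stability).** The loop is absolutely stable at radius $r$ if $I-D\Gamma$ is invertible for all $\Gamma\in\mathcal D_r$, and every solution of (1) tends to zero for every $\Phi\in\mathrm{sec}[-r,r]^m$. The true margin $r_{\rm abs}\in(0,\infty]$ is the supremum of these radii.

The invertibility condition is well-posedness for linear $\Phi$. For such gains the closed-loop matrix is

$$A_\Gamma:=A+B\Gamma(I-D\Gamma)^{-1}C.$$

## III. Background

This section defines the certified margins and collects the tools used later.

### A. Multipliers and Certified Margins

The full-block set $\mathcal M_{\rm fb}(r)$ consists of the symmetric matrices $M$ with

$$\begin{bmatrix}I\\ \Gamma\end{bmatrix}^{\top}M\begin{bmatrix}I\\ \Gamma\end{bmatrix}\succeq0\qquad\text{for all }\Gamma\in\mathcal D_r.$$

It contains the diagonal set $\mathcal M_{\rm d}(r)$ of matrices $\mathrm{diag}(r^2T^2,-T^2)$ with $T$ diagonal. The stability test asks for $P\succ0$ and a multiplier $M$ such that

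$$
\begin{bmatrix}A^\top PA-P&A^\top PB\\ B^\top PA&B^\top PB\end{bmatrix}
+\begin{bmatrix}C&D\\0&I\end{bmatrix}^{\top}M\begin{bmatrix}C&D\\0&I\end{bmatrix}\prec0. \tag{2}
$$

Let $r_{\rm fb}$ and $r_{\rm d}$ be the suprema of the radii at which (2) is feasible with the respective sets. The usual dissipation argument gives $r_{\rm d}\le r_{\rm fb}\le r_{\rm abs}$. By the bounded real lemma,

$$
r_{\rm d}\ge 1/\|TGT^{-1}\|_\infty\qquad\text{for every positive diagonal }T. \tag{3}
$$

### B. Static Nonlinearities and Switching

We use two facts about the joint spectral radius (JSR) of a bounded set of matrices. It is the infimum, over all vector norms, of the supremum of the induced norms on the set [13]. If it exceeds $1$, then some finite product has spectral radius greater than $1$ [14].

**Lemma 1.** *If $r_{\rm abs}>1$, then $\{A_\Gamma:\Gamma\in\mathcal D_1\}$ has JSR at most $1$.*

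*Proof.* Fix $1<r<r_{\rm abs}$. Suppose that a product $\Pi$ of these matrices has spectral radius greater than some $\rho>1$. Choose $\rho$ different from the modulus of every eigenvalue. Stein's inertia theorem gives a symmetric $Q$, with a positive eigenvalue, such that $\Pi^\top Q\Pi\succ\rho^2Q$. This inequality persists under small perturbations of $\Pi$. Hence the state diverges whenever $x(0)^\top Qx(0)>0$ and the gains $\Gamma(k)\in\mathcal D_r$ stay uniformly close to the periodic sequence defining $\Pi$. Draw $x(0)$ and the gains independently, with densities supported in these open sets.

For fixed $i$, $k$ and $d\ge1$, the difference $v_i(k+d)-v_i(k)$ is a rational function of finitely many of these variables. It is either almost surely nonzero or identically zero. In the second case, time invariance gives $v_i(k)=v_i(k+jd)$ for all $j\ge0$ along every switching trajectory. Setting the gains to zero after time $k$ then shows that $v_i(k)$ is identically zero.

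Thus, almost surely, each $v_i$ takes each nonzero value at most once. Define $\phi_i(v_i(k))=\Gamma_{ii}(k)v_i(k)$, and set $\phi_i=0$ elsewhere. This nonlinearity lies in $\mathrm{sec}[-r,r]^m$ and has a divergent solution, a contradiction. ∎

### C. Cycles and Scalings

View an entry $W_{ji}$ of a nonnegative matrix as the weight of an edge $i\to j$. The *cycle mean* of $W$ is the largest geometric mean of the weights along a cycle, with loops counted as cycles. Part (a) below is classical [15]. Part (b) is Rump's inequality [7], which we quote.

**Lemma 2.**

*(a) If $W$ has cycle mean at most $\lambda>0$, there is a positive diagonal $T$ such that all entries of $TWT^{-1}$ are at most $\lambda$.*

*(b) Let $E$ be a real square matrix. If $I-E\Gamma$ is invertible for every diagonal $\Gamma$ with entries in $[-1,1]$, then $(|E_{ji}|)$ has cycle mean at most $3+2\sqrt2<6$.*

*Proof of (a).* Let $1/T_{jj}$ be the largest product of weights of $W/\lambda$ along a walk ending at $j$, where the empty walk has product $1$. This is finite, and $W_{ji}/(\lambda T_{ii})\le1/T_{jj}$. ∎

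### D. Sequences of Finite Order

For every $d$-dimensional subspace of $\mathbb R^N$ there are weights $\tau_i\ge0$ with

$$
\sum_i\tau_i=d,\qquad |f_i|\le\tau_i\|f\|_1\quad\text{for all $f$ in the subspace.} \tag{4}
$$

Indeed, an Auerbach basis $f^1,\dots,f^d$ has unit $\ell_1$ norms, and the coefficients of $f$ in it are bounded by $\|f\|_1$. Take $\tau_i=\sum_j|f_i^j|$.

In the next lemma, (a) is a Nikolskii inequality of the type studied in [16], and (b) uses the Hankel argument of [17].

**Lemma 3.** *Let $f(t)=cF^tb$ for $t\ge0$, with $F\in\mathbb R^{d\times d}$.*

*(a) For integers $0\le T\le t$,*
$$(T+1)|f(t)|\le d\sum_{|s-t|\le T}|f(s)|.$$

*(b) If $F$ is Schur and $\beta=\max_t(t+1)|f(t)|$, then*
$$\|f\|_1\le2d\max_{|z|=1}\Big|\sum_tf(t)z^t\Big|\qquad\text{and}\qquad\|f\|_1\le2\pi d\beta.$$

*(c) Under the assumption of (b),*
$$\sum_{t\ge0}\sup_{s\ge t}|f(s)|\le40d^2\beta.$$

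*Proof.* (a) The sequences $s\mapsto cF^sx$ on $\{0,\dots,T\}$ form a space of dimension at most $d$. By (4), some $s_0$ has weight at most $d/(T+1)$. Take $x=F^{t-s_0}b$.

(b) The Hankel operator $H=(f(i+j))_{i,j\ge0}$ has rank at most $d$. Its main diagonal and first off-diagonal list all values of $f$. Each has $\ell_1$ norm at most the trace norm of $H$, so $\|f\|_1\le2d\|H\|$. The operator norm $\|H\|$ is bounded by the displayed maximum, and also by $\pi\beta$ through Hilbert's inequality.

(c) Part (a) with $T=\lfloor s/2\rfloor$ gives $|f(s)|\le3d\sum_{l\ge s/2}|f(l)|/(l+1)$. Hence the sum in (c) is at most $6d\|f\|_1\le12\pi d^2\beta$. ∎

## IV. Main Result

This section bounds the product of the $H_\infty$ gains around any cycle of channels. The difficulty is that the edges of a cycle can act on unrelated time scales. We contract the edges from the fastest to the slowest. Each contracted path behaves like a single channel, called a link, on a coarser time grid. Each contraction costs one polynomial factor, regardless of the ratio between the time scales.

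### A. Links

Sections IV-A to IV-C use the following setting. The matrix $A$ is Schur. There are at most $n^2$ channels $(b_i,c_i)$, a norm on $\mathbb R^n$, and a number $\Lambda\ge1$ such that

$$
\|A\pm b_ic_i\|\le1,\qquad (t+1)|c_jA^tb_i|\le\Lambda\qquad\text{for all }i,j\text{ and }t\ge0. \tag{5}
$$

In particular $\|A\|\le1$. Define

$$
Y(x):=\max_i\sup_{t\ge0}|c_iA^tx|,\qquad
\mathcal E:=\operatorname{conv}\{\pm A^tb_i\}_{t,i},\qquad
\Xi:=200n^8\Lambda .
$$

The function $Y$ is a seminorm with $Y(Ax)\le Y(x)$, and $A\mathcal E\subset\mathcal E$. The sequence $\gamma(t):=\max_iY(A^tb_i)$ is nonincreasing and bounds $Y$ on $A^t\mathcal E$. By Lemma 3(c), $\sum_t\gamma(t)\le40n^6\Lambda$.

Call an integer $g\ge0$ a *pause for $N$* if $N\le4n^2(g+1)$. For such $g$, monotonicity gives

$$
N\sum_{l\ge0}\gamma(g+lN)\le(4n^2+1)\sum_t\gamma(t)\le\Xi. \tag{6}
$$

**Definition 3 (Link).** Let $N,p,q$ be nonnegative integers with $p+q<N$, and let $0<a\le N$. The matrix $R=aA^qb_jc_iA^p$ is a link from $i$ to $j$ with error $\varepsilon>0$ if, for every $x$ and $\theta\in[-1,1]$, there is $e\in\varepsilon NY(x)\mathcal E$ with

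$$
\|A^Nx+\theta Rx+e\|\le\|x\|. \tag{7}
$$

We call $N$ its length, $p$ and $q$ its offsets, and $a$ its gain.

A link remains a link if its gain is decreased or its error is increased. By (5), each $b_ic_i$ is a link with $N=a=1$, $p=q=0$, and any error.

Repeating a link with a pause $g$ gives the *sampled system*

$$
\bar A=A^{N+g},\qquad\bar b=aA^{g+q}b_j,\qquad\bar c=c_iA^p,\qquad h_s=\bar c\bar A^{s-1}\bar b\quad(s\ge1).
$$

Let $\mathcal F_s:=\sum_{0\le l<s}N\bar A^lA^g\mathcal E$, with $\mathcal F_0=\{0\}$. These sets are convex, symmetric and increasing. The definitions and (6) give

$$
\bar b\in NA^g\mathcal E,\qquad|\bar cx|\le Y(x),\qquad\mathcal F_s\subset sN\mathcal E,\qquad Y\le\Xi\text{ on }\mathcal F_s,\qquad\|h\|_1\le\Xi. \tag{8}
$$

**Lemma 4.** *Let $\varepsilon\le\Xi^{-5}$, $Y(x)\le U$ and $z\in2\varepsilon U\mathcal F_s$. Suppose that the scalar $w$ is zero or satisfies $|w|+2\varepsilon\Xi U\le|\bar cx|$. Then there is $z'\in2\varepsilon U\mathcal F_{s+1}$ with*
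$$\|\bar Ax+\bar bw+z'\|\le\|x+z\|.$$

*Proof.* We have $Y(z)\le2\varepsilon\Xi U\le U$. Thus $Y(x+z)\le2U$, and $w=\theta\bar c(x+z)$ for some $\theta\in[-1,1]$. Apply (7) at $x+z$, multiply by the contraction $A^g$, and set $z'=\bar Az+A^ge$. ∎

### B. Closing a Link on Itself

The bound $\|h\|_1\le\Xi$ in (8) depends on $\Lambda$. The next lemma removes this dependence.

**Lemma 5.** *If $\varepsilon\le\Xi^{-5}$, then $\|h\|_1\le L:=\kappa_1n^5$.*

*Proof.* Write $\hat h(\lambda)=\sum_{s\ge1}h_s\lambda^s$ and $K=2n+1$. Let $\mu=|\hat h(e^{\mathrm i\omega})|$ be the maximum of $|\hat h|$ on the closed unit disk.

*Step 1: Excluded oscillations.* Let $S$ be an averaging operator on functions on a set $\Omega$. That is, each value of $Sf$ is a fixed finite convex combination of values of $f$. Let $w:\Omega\to[-1,1]$ be nonzero, and put $y=\sum_{s\ge1}h_sS^sw$. We claim that

$$
|y|\ge|w|+\Xi^{-2}\quad\text{wherever }w\ne0 \tag{9}
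$$

is impossible.

Assume (9). For $\rho<1$, define the bounded function $\xi=\sum_{s\ge1}\rho^s\bar A^{s-1}\bar b\,S^sw$. It satisfies

$$Y(\xi)\le\Xi,\qquad \xi=\rho S(\bar A\xi+\bar bw).$$

Choose $\rho$ so close to $1$ that $|\bar c\xi-y|\le\Xi^{-2}/2$ everywhere. Set

$$\nu(x)=\inf\Big\{\|x+z\|:z\in2\varepsilon\Xi\bigcup_s\mathcal F_s\Big\}.$$

This function is convex and $\nu(0)=0$. Since $2\varepsilon\Xi^2<\Xi^{-2}/2$, Lemma 4 with $U=\Xi$ gives $\nu(\bar A\xi+\bar bw)\le\nu(\xi)$ pointwise. Therefore $\sup\nu(\xi)\le\rho\sup\nu(\xi)$, so $\nu(\xi)=0$. By (8), this forces $|\bar c\xi|\le2\varepsilon\Xi^2$ everywhere. But $|\bar c\xi|\ge\Xi^{-2}/2$ wherever $w\ne0$, which proves the claim.

*Step 2: Polygons.* Let $\Pi_H$ be the convex hull of the $H$-th roots of unity, with $H\ge4$. We claim that

$$
|\hat h(\lambda)|<2H\qquad\text{for }\lambda\in\Pi_H. \tag{10}
$$

Let $\Omega$ be the set of these roots and write $\lambda=\sum_\zeta\pi_\zeta\zeta$ as a convex combination. Put $(Sf)(\eta)=\sum_\zeta\pi_\zeta f(\zeta\eta)$. For $|\alpha|=1$, the input $w(\eta)=\operatorname{Re}(\alpha\eta)$ gives $y(\eta)=\operatorname{Re}(\hat h(\lambda)\alpha\eta)$. If (10) fails, choose $\alpha$ so that $\hat h(\lambda)\alpha$ has argument $\pi/2+\pi/(2H)$. Then $|y|\ge2H\sin(\pi/(2H))\ge2$, so (9) holds, a contradiction.

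*Step 3: Odd harmonics.* Assume $\mu\ge16K$. We claim that

$$
\mu_k:=|\hat h(e^{\mathrm ik\omega})|\ge\frac{\mu}{20K}\qquad\text{for }k=1,3,\dots,K. \tag{11}
$$

Suppose this fails for some $k\ge3$. Take $\Omega=\mathbb R$, $(Sf)(\varphi)=f(\varphi+\omega)$, and

$$
w_0(\varphi)=\cos\psi\,(\cos\varphi-\cos k\varphi)+\sin\psi\,(\sin\varphi-k^{-1}\sin k\varphi).
$$

Choose $\psi$ so that $y_0=\sum_sh_sS^sw_0$ vanishes at $0$. This is possible because $y_0(0)$ is linear in $(\cos\psi,\sin\psi)$. The input has a double zero at $0$, and

$$|w_0(\varphi)|\le\min\{2,\ 2k|\varphi|,\ k^2\varphi^2\}.$$

Write $y_0=\alpha\cos\varphi+\alpha'\sin\varphi+y_k$, where $\alpha^2+\alpha'^2=\mu^2$ and the $k$-th harmonic $y_k$ has amplitude at most $\mu_k$. Then $|\alpha|\le\mu_k$. The function $y_0-\alpha'\sin\varphi$ vanishes at $0$, and its derivative is bounded by $(k+1)\mu_k$. For $|\varphi|\le\pi/2$ it follows that

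$$
|y_0(\varphi)|\ge\Big(\frac2\pi(\mu-\mu_k)-(k+1)\mu_k\Big)|\varphi|\ge\frac\mu2|\varphi|.
$$

Both $w_0$ and $y_0$ change sign under a shift by $\pi$.

Let $w$ be zero within distance $\Xi^{-2}$ of $\pi\mathbb Z$ and equal to $w_0$ elsewhere. Since $k^2\le\Xi$ and $\|h\|_1\le\Xi$, its output satisfies $|y-y_0|\le\Xi^{-2}$. Wherever $w\ne0$,

$$|y|-|w|\ge(\mu/2-2k-1)\,\Xi^{-2}\ge2\Xi^{-2}.$$

Thus $w/2$ satisfies (9), a contradiction.

*Step 4: Rank.* Let $\delta$ be the minimum of $\operatorname{dist}(k\omega,2\pi\mathbb Z)$ over $1\le k\le K$, attained at $k_0$. Choose a multiple $H$ of $k_0$ with $320K^3<H\le321K^3$. Suppose that $\mu>80KH$. Then $\delta>0$ by (10).

For odd $k\le K$, the point $z_k=e^{\mathrm ik\omega}$ is within angle $K\delta$ of a vertex of $\Pi_H$. At angle $\varphi\le\pi/H$ from the nearest vertex, the boundary of $\Pi_H$ has radius

$$\big(\cos\varphi+\sin\varphi\tan(\pi/H)\big)^{-1}\ge1-4\varphi/H.$$

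Hence $\lambda_k:=(1-4K\delta/H)z_k$ lies in $\Pi_H$. Consider the Loewner matrix [18], indexed by the $n+1$ odd integers up to $K$, with entries

$$
\frac{\hat h(z_k)-\hat h(\lambda_l)}{z_k-\lambda_l}
=\bar c\,(I-z_k\bar A)^{-1}(I-\lambda_l\bar A)^{-1}\bar b .
$$

The right side shows that its rank is at most $n$.

By (10) and (11), each diagonal entry has modulus at least $\mu H/(160K^2\delta)>2K\mu/\delta$. For $k\ne l$, we have $|z_k-\lambda_l|\ge2\delta/\pi-\delta/8\ge\delta/2$. The off-diagonal moduli in each row thus sum to at most $4n\mu/\delta<2K\mu/\delta$. The matrix is strictly diagonally dominant and has rank $n+1$, a contradiction.

We conclude that $\mu\le80\cdot321\,K^4$. Lemma 3(b) completes the proof. ∎

### C. Stretching and Joining Links

The next lemma concentrates the effect of many uses of a link into a single use. The loss does not depend on how many uses are combined.

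**Lemma 6 (Stretching).** *Let $k\ge0$ be an integer. Suppose that a link has gain $a=N$, offsets at most $k/4$, and error $\varepsilon\le\Xi^{-5}$. Then there is a link between the same channels with the same value of $N-p-q$, offsets at most $k/4$, error $\Xi^3\varepsilon$, and gain at least*

$$
\frac{k+1}{216\,Ln^2\log_2(1/\varepsilon)}.
$$

*Proof.* If $k<8N$, keep the given link. Otherwise, let $T\ge0$ be the largest integer with $N':=2N(2T+1)\le k/4$. Then

$$N(T+1)>k/24\ge(k+1)/27.$$

Let $J$ be the largest integer with $2^{-J}\ge\Xi^3\varepsilon$, so that $1\le J\le\log_2(1/\varepsilon)$. Form the sampled system with pause $g=N$, and define

$$
R':=\frac{T+1}{8LJn^2}\,\bar A^T\bar b\,\bar c\,\bar A^T,
$$

where $\bar A^T$ is the $T$-th power. Its offsets are $p'=p+2NT$ and $q'=q+N+2NT$. Thus $N'-p'-q'=N-p-q$, and both offsets are below $N'\le k/4$. Its gain $N(T+1)/(8LJn^2)$ is at most $N'$ and meets the stated lower bound. It remains to verify (7) with length $N'$.

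Fix $x$ and $\theta$. For $0\le s\le2T$, put $y_s=\bar c\bar A^sx$ and $u_s=\bar A^{2T-s}\bar b$. For each row vector $x^*$,

$$
(T+1)\,|y_T\,x^*u_T|\le n^2\sum_{s=0}^{2T}|y_s\,x^*u_s|.
$$

For invertible $\bar A$, this is Lemma 3(a) with $F=\bar A\otimes\bar A^{-1}$. It extends to all $\bar A$ by continuity. The separation theorem now gives $\alpha_s\in[-1,1]$ with

$$
\frac{T+1}{n^2}\,y_Tu_T=\sum_{s=0}^{2T}\alpha_sy_su_s . \tag{12}
$$

For $0\le l<J$, let $E_l$ be the set of times with $2^{-l-1}Y(x)<|y_s|\le2^{-l}Y(x)$. Fix $l$ and run $\bar x_{s+1}=\bar A\bar x_s+\bar bw_s$ from $\bar x_0=x$, with $w_s=\theta\alpha_sy_s/(8L)$ on $E_l$ and $w_s=0$ elsewhere.

By (6), $Y(\bar x_s)\le U:=2\Xi Y(x)$. By Lemma 5, $|\bar c\bar x_s-y_s|\le2^{-l}Y(x)/8$. Hence, for $s\in E_l$,

$$|\bar c\bar x_s|-|w_s|\ge2^{-l}Y(x)/4\ge2\varepsilon\Xi U.$$

Lemma 4 applies at every step. Together with (8), it gives

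$$
\Big\|A^{N'}x+\frac{\theta}{8L}\sum_{s\in E_l}\alpha_sy_su_s+z_l\Big\|\le\|x\|
\qquad\text{for some }z_l\in2\varepsilon\Xi N'Y(x)\mathcal E .
$$

Average these $J$ vectors. By (12), the average is $A^{N'}x+\theta R'x+e$, where $e$ collects the $z_l$ and the omitted terms of (12). Each omitted term has $|y_s|\le2^{-J}Y(x)\le2\Xi^3\varepsilon Y(x)$ and $u_s\in N\mathcal E$. Therefore

$$e\in(2\Xi+\Xi^3/8)\,\varepsilon N'Y(x)\mathcal E\subset\Xi^3\varepsilon N'Y(x)\mathcal E.\qquad∎$$

**Lemma 7 (Joining).** *Let $R_1,R_2$ be links of lengths $N_1,N_2$ with error $\varepsilon\le1$, and let $g$ be a pause for $N_1$. Then $R_2A^gR_1$ satisfies (7) with length $N=N_1+g+N_2$ and error $4\Xi\varepsilon$.*

*Proof.* Fix $x$ and $\theta$. For $\sigma=\pm1$, use the two links in turn:

$$
x_\sigma=A^g(A^{N_1}x+\sigma R_1x+e_\sigma),\qquad
x'_\sigma=A^{N_2}x_\sigma+\sigma\theta R_2x_\sigma+e'_\sigma .
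$$

Both $x'_\sigma$ have norm at most $\|x\|$. Their average is

$$
A^Nx+\theta R_2A^gR_1x+\frac12\sum_\sigma\big(A^{N_2+g}e_\sigma+\sigma\theta R_2A^ge_\sigma+e'_\sigma\big).
$$

By (6), $Y(A^ge_\sigma)\le\varepsilon\Xi Y(x)$ and $Y(x_\sigma)\le3\Xi Y(x)$. Also $R_2z\in N_2Y(z)\mathcal E$ for every $z$. The last term therefore lies in $\varepsilon(N_1+4\Xi N_2)Y(x)\mathcal E$. ∎

### D. A Cycle Inequality for Dynamic Plants

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be Schur. Let $(b_i,c_i)$, $i=1,\dots,\ell$, be any number of channels such that the matrices $A\pm b_ic_i$ have JSR at most $1$. Then, with $c_{\ell+1}=c_1$,*

$$
\prod_{i=1}^{\ell}\big\|c_{i+1}(zI-A)^{-1}b_i\big\|_\infty\le(\kappa_0n^{24})^{\ell}.
$$

*Proof.* Replace $(A,b_i)$ by $(A/\rho,b_i/\rho)$ with $\rho>1$, and let $\rho\downarrow1$ at the end. We may thus assume $\|A\pm b_ic_i\|\le1$ in some norm.

*Step 1: At most $n^2$ channels.* Let $\Lambda=\kappa_2n^{21}$ and $\Theta=1728\,Ln^4\log_2\Xi$. Since $L=\kappa_1n^5$, we can fix $\kappa_2$ so that $\Lambda\ge2n^2\Theta^2$ for all $n$. We claim that, for any family of at most $n^2$ of the channels, the weights

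$$\beta_{ji}=\max_{t\ge0}(t+1)|c_jA^tb_i|$$

have cycle mean less than $\Lambda$.

Suppose otherwise. Shrink all $b_i$ by a common factor until the cycle mean equals $\Lambda$. By Lemma 2(a), rescale each pair $(b_i,c_i)$, keeping $b_ic_i$ fixed, so that (5) holds. Every edge of some cycle then has weight exactly $\Lambda$. Let $d\le n^2$ be the length of this cycle. Assign to each of its edges $i\to j$ a *lag* $k$ with $(k+1)|c_jA^kb_i|=\Lambda$.

Process the edges in nondecreasing order of lag. Before the $t$-th edge, whose lag we call $k$, the processed edges divide the cycle into paths. We maintain, for each path, a link from its first channel to its last with the following properties:

- Its gain equals its length, and its offsets are at most $k/4$.
- The number $N-p-q$ equals the number of channels in the path plus the sum of its lags.
- Its error is $\varepsilon_t:=\Xi^{6t-6d-8}$.

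Initially the paths are single channels, and the links $b_ic_i$ qualify.

Apply Lemma 6 to the links at the two ends of the $t$-th edge. Since $\log_2(1/\varepsilon_t)\le8n^2\log_2\Xi$, the stretched links have gains at least $(k+1)/\Theta$. Their error is $\Xi^3\varepsilon_t\le\Xi^{-5}$. Denote their parameters by subscripts $1$ (before the edge) and $2$ (after it).

The second property and the bound on the offsets show that each length is at most $n^2(k+1)+k/2\le2n^2(k+1)$. Hence $g:=k-q_1-p_2\ge k/2$ is a pause for $N_1$.

If $t<d$, the two paths are distinct, and we join their links by Lemma 7. The new length $N$ satisfies the second property with offsets $p_1,q_2$, so again $N\le2n^2(k+1)$. The joined matrix has the form required in Definition 3, with a scalar coefficient of modulus

$$
a_1a_2\,\frac{\Lambda}{k+1}\ge\frac{(k+1)\Lambda}{\Theta^2}\ge2n^2(k+1)\ge N .
$$

Since $\theta$ ranges over $[-1,1]$ in (7), this coefficient can be replaced by $N$. The error is $4\Xi^4\varepsilon_t\le\varepsilon_{t+1}$. All three properties are restored.

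If $t=d$, the two links coincide. The sampled system with pause $g$ has

$$|h_1|=a_1\Lambda/(k+1)\ge\Lambda/\Theta>L.$$

This contradicts Lemma 5 and proves the claim.

*Step 2: Any number of channels.* Among the matrices $b_ic_i$, choose a basis of their span with maximal volume. It has at most $n^2$ elements. By Cramer's rule, every $b_ic_i$ has coefficients in $[-1,1]$ in this basis. For $|z_i|=1$ and $X_i=(z_iI-A)^{-1}$,

$$
\prod_ic_{i+1}X_ib_i=\operatorname{tr}\big(X_\ell\,b_\ell c_\ell\cdots X_1\,b_1c_1\big).
$$

Expand each $b_ic_i$ in the basis. This produces at most $n^{2\ell}$ terms, each a product along a closed walk in the basis channels. A closed walk decomposes into cycles. Step 1 and Lemma 3(b) therefore bound each term by $(2\pi n\Lambda)^\ell$. The total is at most $(2\pi\kappa_2n^{24})^\ell$. ∎

### E. Converse to the Circle Criterion

**Theorem 2.** *There is an absolute constant $\kappa$ such that every plant (1) with $A$ Schur satisfies*

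$$r_{\rm abs}\le\kappa\,m\,n^{24}\,r_{\rm d}.$$

*If $D=0$, then also $r_{\rm abs}\le\kappa\,n^{26}\,r_{\rm d}$.*

*Proof.* Scaling $B$ and $D$ by a common factor scales all margins equally. It suffices to assume $r_{\rm abs}>1$ and prove the corresponding lower bounds on $r_{\rm d}$. By Lemma 1, the matrices $A_\Gamma$, $\Gamma\in\mathcal D_1$, have JSR at most $1$. Put $\lambda=\kappa_0n^{24}$.

*The case $D=0$.* Apply (4) to the space of vectors $(c_iXb_i)_{i\le m}$, where $X\in\mathbb R^{n\times n}$, and add $1/m$ to each weight. This gives $\tau_i>0$ with $\sum_i\tau_i\le2n^2$ and

$$|c_iXb_i|\le\tau_i\sum_j|c_jXb_j|\qquad\text{for all }X.$$

By separation, each $b_ic_i/\tau_i$ equals $B\Gamma C$ for some $\Gamma\in\mathcal D_1$. Theorem 1 thus applies to the channels $(b_i/\sqrt{\tau_i},\,c_i/\sqrt{\tau_i})$. By Lemma 2(a), there is a positive diagonal $T$ with

$$\|(TGT^{-1})_{ji}\|_\infty\le\lambda\sqrt{\tau_i\tau_j}.$$

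The Frobenius norm gives $\|TGT^{-1}\|_\infty\le2n^2\lambda$. The result follows from (3).

*The general case.* We first turn paths through $D$ into channels. For a path $i_1\to\dots\to i_k$ with $k\ge1$, define

$$
R=\frac{1}{2\cdot42^k}\;b_{i_k}D_{i_ki_{k-1}}\cdots D_{i_2i_1}c_{i_1}. \tag{13}
$$

We claim that the family of all matrices $A\pm R$ has JSR at most $1$.

Fix $\rho>1$ and a norm with $\|A_\Gamma\|<\rho$ on $\mathcal D_1$. Take a vector $x$ and a functional $x^*$, both of norm at most $1$. Set

$$
s=\rho-x^*Ax>0,\qquad u=\frac{x^*B}{2s},\qquad v=Cx,\qquad
E=\begin{bmatrix}0&u\\ v&D+vu\end{bmatrix}.
$$

For $|\gamma_0|\le1$ and $\Gamma\in\mathcal D_1$, a Schur complement gives

$$
\det\big(I-E\,\mathrm{diag}(\gamma_0,\Gamma)\big)
=\det(I-D\Gamma)\Big(1-\frac{1+\gamma_0}{2s}\,x^*(A_\Gamma-A)x\Big).
$$

This is nonzero because $x^*(A_\Gamma-A)x<s$. By Lemma 2, a diagonal similarity bounds all entries of $E$ by $6$ in modulus. In those coordinates, $|u_j|,|v_i|\le6$ and $|D_{ji}|\le42$. Products of the form $u_{i_k}D_{i_ki_{k-1}}\cdots D_{i_2i_1}v_{i_1}$ are invariant under the similarity. Hence

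$$|x^*Rx|\le\frac{2s\cdot36\cdot42^{k-1}}{2\cdot42^k}\le s.$$

It follows that $\|A\pm R\|\le\rho$, which proves the claim.

Now consider a cycle of length $\ell$ with weights $\|G_{ji}\|_\infty$. Each weight is at most twice the larger of $|D_{ji}|$ and $\|c_j(zI-A)^{-1}b_i\|_\infty$. Call the edge static or dynamic accordingly.

If all edges are static, Lemma 2(b) bounds the product by $12^\ell$. Otherwise, the dynamic edges cut the cycle into static paths whose numbers of channels sum to $\ell$. Apply Theorem 1 to the corresponding matrices (13). This bounds the product by $(168\lambda)^\ell$. Lemma 2(a) now gives $\|TGT^{-1}\|_\infty\le168\,m\lambda$ for some $T$, and (3) completes the proof. ∎

## V. Example

This section gives lower bounds on the conservatism of the complete set $\mathcal M_{\rm fb}$. The plants realize the recursion

$$
\xi(k)=-\rho\big[(1-\epsilon g(k))\,\xi(k-N)+\epsilon g(k)\,\xi(k-N-1)\big], \tag{14}
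$$

where $0<\rho<1$ and $0<\epsilon\le2^{-m}$. The gain $g(k)$ is a product of $m$ factors $1+\delta_i$, with $\delta_i$ an instantaneous gain of $\phi_i$.

We use the following observation, whose constant is that of the matrix cube theorem [8].

**Lemma 8.** *Suppose that the matrices $A+\sum_i\delta_ib_ic_i$, with real $|\delta_i|\le r$, have a common strict quadratic Lyapunov function. Then they are Schur for all complex $|\delta_i|\le2r/\pi$.*

*Proof.* Choose coordinates in which the Lyapunov matrix is $I$. For real $(x,x')\ne0$,

$$2x'^{\top}Ax+2r\sum_i|x'^{\top}b_i|\,|c_ix|<\|x\|_2^2+\|x'\|_2^2.$$

Substitute $x=\operatorname{Re}(e^{\mathrm i\varphi}\zeta)$ and $x'=\operatorname{Re}(e^{\mathrm i\varphi}\zeta')$ for complex unit vectors $\zeta,\zeta'$, and average over $\varphi$. The mean of $|\cos(\varphi+\alpha)\cos(\varphi+\alpha')|$ is at least $1/\pi$. Thus

$$\operatorname{Re}(\zeta'^*A\zeta)+\frac{2r}{\pi}\sum_i|\zeta'^*b_i|\,|c_i\zeta|<1,$$

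so the complex matrices are strict contractions. ∎

**Theorem 3.** *Let $N\ge8$ and $m\ge1$.*

*(a) There is a stable plant of order $N+1$, with $m$ channels and strictly lower triangular $D$, such that $r_{\rm abs}\ge1$ and $r_{\rm fb}\le4\pi/(mN)$.*

*(b) If $m\le N$, there is a stable plant of order $N+m$, with $m$ channels and $D=0$, such that $r_{\rm abs}\ge1$ and $r_{\rm fb}\le2\pi/(mN)$.*

*Proof.* For (a), use the states $\xi(k-1),\dots,\xi(k-N-1)$ and set

$$
v_1(k)=\xi(k-N)-\xi(k-N-1),\qquad v_{i+1}(k)=v_i(k)+w_i(k).
$$

For (b), add the states $v_2,\dots,v_m$ and set

$$
v_1(k)=\xi(k+m-1-N)-\xi(k+m-2-N),\qquad v_{i+1}(k+1)=v_i(k)+w_i(k).
$$

In both cases let

$$\xi(k)=-\rho\,[\xi(k-N)-\epsilon(v_m(k)+w_m(k))].$$

This gives (14), after a transient of $m-1$ steps in (b).

In the unit sector we have $0\le\epsilon g(k)\le1$. Hence

$$|\xi(k)|\le\rho\max\{|\xi(k-N)|,|\xi(k-N-1)|\}.$$

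All signals tend to zero, so $A$ is Schur and $r_{\rm abs}\ge1$.

For a constant complex gain $g$, the characteristic equation of (14) is

$$z^N=-\rho\,[1-\epsilon g(1-z^{-1})].$$

At $\rho=1$ and $\epsilon=0$, it has the simple root $e^{\mathrm i\pi/N}$. If $g\ne0$ has argument $\pi/N$, then along this root

$$
\frac{d|z|^N}{d\epsilon}\Big|_{\epsilon=0}=2|g|\sin^2\frac{\pi}{2N}>0 .
$$

For each such $g$, we can therefore choose a small $\epsilon$ and then $\rho<1$ so that a root lies outside the unit disk.

Feasibility of (2) with $M\in\mathcal M_{\rm fb}(r)$ makes $x^\top Px$ a common strict Lyapunov function for all $A_\Gamma$, $\Gamma\in\mathcal D_r$.

For (b), choose $\epsilon,\rho$ for $g=(1+\delta)^m$ with $\delta=\mathrm i\tan(\pi/(mN))$. Since $|\delta|\le4/(mN)$, Lemma 8 forces $r\le2\pi/(mN)$.

For (a), choose $\epsilon,\rho$ for $g=1+\mathrm i\tan(\pi/N)$. The closed-loop matrix is affine in $g$, with a rank-one coefficient. For $r\le1$, the real values of $g$ cover the interval centered at $1$ with radius $1-(1-r)^m$. Lemma 8, applied to this single parameter, gives

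$$1-e^{-mr}\le1-(1-r)^m\le2\pi/N.$$

Since $N\ge8$, this excludes $r=1$, and hence all larger radii. It also gives $mr\le-\log(1-2\pi/N)\le4\pi/N$. ∎

Part (a) gives $r_{\rm abs}/r_{\rm fb}\ge m(n-1)/(4\pi)$ for every $n\ge9$. The factor $m$ in Theorem 2 is therefore necessary. Part (b) with $m=N$ gives $r_{\rm abs}/r_{\rm fb}\ge n^2/(8\pi)$ for every even $n\ge16$, without feedthrough.

## VI. Conclusion

This paper bounded the gap between the circle criterion and absolute stability for discrete-time loops with non-repeated sector nonlinearities. Without feedthrough, the gap is at most polynomial in the plant order, however many nonlinearities are present. With feedthrough, the worst gap at each fixed order $n\ge9$ grows linearly with the number of nonlinearities. Both statements hold for diagonal multipliers and for the complete set of full-block multipliers. The exponents in Theorem 2 were not optimized. Without feedthrough, the best exponent of $n$ lies between $2$ and $26$, and we have not determined it.
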